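# NECESSARY AND SUFFICIENT CONDITIONS FOR THE EQUIVALENCE OF LINEAR COMPLEMENTARITY PROBLEMS, LEAST ELEMENT PROBLEMS AND LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X$ be a vector lattice Hilbert space with closed positive cone, and let $M:X\to X^*$ be continuous and linear. Cryer and Dempster proved that if $M$ is coercive and satisfies their Condition Z, then the complementarity problem, variational inequality, least element problem and linear program (with strictly positive cost) associated with $x\ge0$, $Mx+q\ge0$ have the same unique solution. We determine all the operators for which this conclusion holds for every $q$.

On any space that carries at least one coercive Z-form, they are exactly the operators which satisfy Conditions S and Z of Cryer and Dempster and whose constraints are feasible for every $q$. If we assume only that the lattice operations are bounded, the same is true with injectivity of $M$ added to the list. Equivalently, $M$ satisfies S and Z, is onto, and is coercive on the cone $\{u:Mu\ge0\}$.

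AMS Subject Classifications: 90C33, 49J40, 90C48, 47B60.

Key Words: Linear complementarity problem; least element; linear program; noncoercive variational inequality; M-matrix; Kato's inequality.

## SIGNIFICANCE AND EXPLANATION

An obstacle problem can be solved by linear programming when its solution is the smallest function satisfying the constraints. The usual abstract proofs of this property need a positive energy, which convection terms can destroy. We replace the energy assumption by conditions that are necessary as well as sufficient. For a class of elliptic operators with singular coefficients, they say that the obstacle problem has this property, and a unique solution, for all data exactly when the linear Dirichlet problem is well posed and obeys the maximum principle.

## 1. Introduction

In $\mathbb R^n$ the linear complementarity problem asks for a point $x$ of the polyhedron $x\ge0$, $Mx+q\ge0$ at which $x^T(Mx+q)=0$. It has for every $q$ a unique solution, equal to the least element of the polyhedron, if and only if $M$ is a nonsingular M-matrix (Cottle and Veinott [1972]). These are the Z-matrices for which the polyhedron is never empty (Fiedler and Pták [1962]). The solution can then be found from a linear program (Mangasarian [1976]).

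Cryer and Dempster [1978, Theorem 5.3] obtained the same conclusion for coercive Z-operators on a vector lattice Hilbert space. Under regularity and growth conditions it was extended to strictly monotone nonlinear maps by Riddell [1981], to strictly pseudomonotone maps by Schaible and Yao [1995], and to point-to-set maps by Ansari, Lai and Yao [1999]. These are sufficient conditions. Borwein and Dempster [1989] studied the related problem in which complementarity means lattice orthogonality. Obstacle problems for noncoercive operators with a convection term were treated by Boccardo, Cirmi and Rodrigues [2022]. For operators $I-T$ with $T$ positive on a space with a normal cone, criteria of M-matrix type are collected by Glück and Mironchenko [2021]. The cone of $H^1_0$, however, is not normal.

Here we give conditions that are necessary and sufficient, for continuous linear operators and all right-hand sides $q$. Suppose that $X$ carries some coercive Z-form, so that the theorem of Cryer and Dempster is not vacuous on $X$. Then its conclusion holds for $M$ if and only if $M$ satisfies their Conditions S and Z and the constraints are always feasible (Theorem 5.2). No monotonicity, symmetry, compactness or Gårding inequality is assumed of $M$. Theorem 5.1 covers all spaces with bounded lattice operations, with injectivity as an extra condition. It also identifies the part of coercivity that is necessary, namely coercivity on the supersolutions.

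Section 2 fixes the notation. In section 3 we prove a truncation inequality and deduce a maximum principle, which takes the place of the energy estimate. Section 4 treats the dual program and the least element, and section 5 contains the main theorems. The examples of section 6 show that the three conditions are independent, and that the matrix criterion "Z with a positive inverse" fails in infinite dimensions. Section 7 deals with elliptic operators.

## 2. Preliminaries

Throughout, $X$ is a real Hilbert space and a vector lattice, and its positive cone $P$ is closed. The dual $X^*$ is ordered by the dual cone $P^*$, and $\langle x,f\rangle$ is the value of $f\in X^*$ at $x$. We write $\wedge,\vee$ for infimum and supremum, and $u^\pm=(\pm u)\vee0$. We freely use the fact that lattice-linear identities and inequalities valid for real numbers hold in every vector lattice. The letters $c,C$ denote positive constants.

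We assume throughout that the lattice operations are bounded:
$$\|u^+\|\le C\|u\|\qquad(u\in X).\tag{2.1}$$

A continuous linear map $M:X\to X^*$ determines a form $a$ and a transpose $\tilde M$ by
$$a(u,v)=\langle v,Mu\rangle=\langle u,\tilde Mv\rangle .$$
The form of $\tilde M$ is $\tilde a(u,v)=a(v,u)$. All forms below are continuous, and we attribute a condition to a form or to its operator interchangeably. The form $a$ is *coercive* if $a(u,u)\ge c\|u\|^2$ on $X$. For $q\in X^*$ put
$$\mathcal F(q)=\{x\in P: Mx+q\ge0\}.$$
The first two of the following conditions are those of Cryer and Dempster.

**Condition S.** If $r\in X^*$, $Mu\ge r$ and $Mv\ge r$, then $M(u\wedge v)\ge r$.

**Condition Z.** If $u\wedge v=0$, then $a(u,v)\le0$.

**Condition F.** $\mathcal F(q)$ is nonempty for every $q\in X^*$.

Condition Z passes from $a$ to $\tilde a$. By a change of sign, Condition S says that each set $\{u:Mu\le r\}$ is closed under $\vee$. In particular it gives
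$$Mu\le p,\quad p\in P^*\quad\Longrightarrow\quad Mu^+\le p.\tag{2.2}$$

We say that $X$ *carries a coercive Z-form* if some form $j$ on $X$ is coercive and satisfies Condition Z. Examples are $\mathbb R^n$, $L^2$, $H^1$, $H^1_0$ and $H^s$ for $0<s<1$. In such a space (2.1) is automatic, since $c\|u^+\|^2\le j(u^+,u^+)\le j(u,u^+)$.

For $q\in X^*$ and $p\in P^*$ we consider five problems.

- **(LC)** Find $x\in\mathcal F(q)$ with $\langle x,Mx+q\rangle=0$.
- **(VI)** Find $x\in P$ with $\langle v-x,Mx+q\rangle\ge0$ for all $v\in P$.
- **(LE)** Find the least element of $\mathcal F(q)$.
- **(LP)** Minimize $\langle x,p\rangle$ over $\mathcal F(q)$.
- **(LD)** Maximize $-\langle y,q\rangle$ subject to $y\in P$, $\tilde My\le p$.

We say that $M$ has the **equivalence property** if, for every $q\in X^*$, LE has a solution and this is the unique solution of LC.

LC and VI always have the same solutions (Cryer and Dempster [1978, Theorem 4.1]). A solution of LE clearly solves LP. It is the only solution of LP when $p$ is strictly positive, that is, positive on $P\setminus\{0\}$. The equivalence property therefore says that LC, VI, LE and every LP with strictly positive cost have the same unique solution.

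**Theorem 2.1** (Cryer and Dempster [1978, Theorems 5.1 and 5.3])

*If $a$ is coercive and satisfies Condition Z, then $M$ has the equivalence property.*

We need three lemmas. The second is a case of the duality theory of convex processes (Robinson [1972]).

**Lemma 2.2**

*If $u_n\to u$ in norm, then $u_n^+\to u^+$ weakly.*

**Proof:** By (2.1) the sequence $u_n^+$ is bounded, and the outer terms in
$$u^+-(u-u_n)^+\le u_n^+\le u^++(u_n-u)^+$$
tend to $u^+$. Since $P$ is weakly closed, $u^+$ is the only weak cluster point. $\square$

**Lemma 2.3**

*The following are equivalent.*

*(i) $M$ satisfies Condition F.*

*(ii) There is $C$ such that $\|y\|\le C\|r\|$ whenever $y\in P$ and $\tilde My\le r$.*

*(iii) There is $C$ such that every $\mathcal F(q)$ contains an $x$ with $\|x\|\le C\|q\|$.*

**Proof:** Assume (i). Let $Y$ be the set of $y\in P$ such that $\tilde My\le r$ for some $r$ with $\|r\|\le1$. Given $q$, choose $x\in\mathcal F(q)$. For $y\in Y$,
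$$-\langle y,q\rangle\le a(x,y)\le\langle x,r\rangle\le\|x\| .$$
So $Y$ is weakly bounded, hence bounded. This is (ii).

Assume (ii). The set $D=\{\mu-Mx:\mu\in P^*,\ x\in P,\ \|x\|\le C\}$ is convex. It is closed, being the sum of a weakly closed set and a weakly compact set. Suppose that $\|q\|\le1$ and $q\notin D$. There is a unit vector $y$ with $\langle y,q\rangle<\inf_{f\in D}\langle y,f\rangle$. This forces $y\in P$ and $Cd<1$, where
$$d=\sup\{\langle x,\tilde My\rangle:x\in P,\ \|x\|\le1\}=\operatorname{dist}(\tilde My,-P^*).$$
Thus some $r\ge\tilde My$ has $C\|r\|<1=\|y\|$, contrary to (ii). So $D$ contains the unit ball, and (iii) follows by scaling. Clearly (iii) implies (i). $\square$

Call $u\in X$ *regular* if $Mu\in P^*-P^*$.

**Lemma 2.4**

*The subspace $P^*-P^*$ is dense in $X^*$. Under Condition F, every $u\in X$ is a norm limit of regular elements $u_n\ge u$, and also of regular elements $u_n\le u$.*

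**Proof:** An element of $X$ annihilated by $P^*$ lies in $P\cap(-P)=\{0\}$, which proves the first assertion. Choose $\sigma_n\in P^*-P^*$ with $\sigma_n\to Mu$. By Lemma 2.3 there are $x_n\in\mathcal F(Mu-\sigma_n)$ with $x_n\to0$. Then $u_n=u+x_n$ satisfies $Mu_n\ge\sigma_n$, so it is regular. For approximation from below, apply this to $-u$. $\square$

## 3. A truncation inequality and a maximum principle

Given $v\in X$ and $\phi\in P$, write
$$f_s=(v-s\phi)^+ .$$
The map $s\mapsto f_s$ is weakly continuous by Lemma 2.2. For $t\ge0$ we have $f_0-f_t=v^+\wedge t\phi$. The next condition is an integrated form of the inequality of Kato [1972].

**Condition K.** For all $v\in X$, $\phi\in P$ and $t>0$,
$$\int_0^t\big[a(f_s,\phi)+a(\phi,f_s-f_t)\big]\,ds\le a(v,f_0-f_t).\tag{3.1}$$

This condition is preserved under addition of forms. In the presence of Condition Z it is also preserved under transposition, as the following proof shows.

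**Theorem 3.1**

*If $a$ satisfies Conditions S, Z and F, then both $a$ and $\tilde a$ satisfy Condition K.*

**Proof:** First let $v$ and $\phi$ be regular. There is $p\in P^*$ such that $M(v-s\phi)\le p$ for $0\le s\le t$. By (2.2), $Mf_s\le p$ for these $s$. For a positive integer $m$ put
$$h=t/m,\qquad g_k=v-kh\phi,\qquad d_k=g_k^+-g_{k+1}^+=g_k^+\wedge h\phi .$$
Then $h\phi\ge d_{-1}\ge d_0\ge\dots\ge0$, and $h\phi-d_{k-1}=g_k^-\wedge h\phi$. Condition Z gives
$$a(g_k^+,h\phi-d_{k-1})\le0,\qquad a(g_k^-,d_k)\le0 .$$
Hence, for $0\le k<m$,
$$
\begin{aligned}
h\,a(g_k^+,\phi)&\le a(g_k^+,d_{k-1})\\
&\le a(g_k^+,d_k)+\langle d_{k-1}-d_k,p\rangle\\
&\le a(g_k,d_k)+\langle d_{k-1}-d_k,p\rangle .
\end{aligned}
$$
We sum over $k$, using $\sum_{k=0}^{m-1}d_k=f_0-f_t$ and $\sum_{k=0}^{m-1}kd_k=\sum_{k=1}^m(f_{kh}-f_t)$. The terms containing $p$ telescope, and we obtain
$$h\sum_{k=0}^{m-1}a(f_{kh},\phi)+h\sum_{k=1}^ma(\phi,f_{kh}-f_t)\le a(v,f_0-f_t)+h\langle\phi,p\rangle .$$
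Letting $m\to\infty$ gives (3.1).

For general $v$ and $\phi$, Lemma 2.4 supplies regular $v_n\to v$ and regular $\phi_n\to\phi$ with $\phi_n\ge\phi$. The elements $(v_n-s\phi_n)^+$ are uniformly bounded for $0\le s\le t$ and converge weakly to $f_s$. In each term of (3.1), one argument then converges in norm and the other weakly. So (3.1) follows by dominated convergence.

It remains to transpose. Put $z=f_0-f_t$, so that $(z-s\phi)^+=f_s-f_t$ for $0\le s\le t$. With $z$ in place of $v$, (3.1) becomes the inequality of Picone type
$$\int_0^t\big[a(f_s-f_t,\phi)+a(\phi,f_s-f_t)\big]\,ds\le a(z,z).\tag{3.2}$$
This is unchanged when $a$ is replaced by $\tilde a$. Now
$$v=z+f_t-v^-,\qquad v^-\wedge z=0,\qquad f_t\wedge(t\phi-z)=0 .$$
Condition Z for $\tilde a$ therefore gives $\tilde a(v,z)\ge\tilde a(z,z)+t\,\tilde a(f_t,\phi)$. Combined with (3.2), this is (3.1) for $\tilde a$. $\square$

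**Lemma 3.2**

*Condition K implies*
$$\limsup_{t\downarrow0}\,a\big(f,(\phi-f/t)^+\big)\le0\qquad(f,\phi\in P).\tag{3.3}$$
*Condition Z and (3.3) together imply Condition S.*

**Proof:** We use the decomposition $\phi=\phi\wedge(f/t)+(\phi-f/t)^+$. Take $v=f$ in (3.1) and divide by $t$. The right side becomes $a(f,\phi\wedge(f/t))$. By weak continuity the left side tends to $a(f,\phi)$ as $t\downarrow0$. This proves (3.3).

Now let $Mu\ge r$ and $Mv\ge r$. Put $w=u\wedge v$, $f=u-w$, $g=v-w$ and $\ell=r-Mw$. Then $f\wedge g=0$, $\ell\le Mf$ and $\ell\le Mg$. For $\phi\in P$,
$$\langle\phi,\ell\rangle\le a\big(g,\phi\wedge(f/t)\big)+a\big(f,(\phi-f/t)^+\big).$$
The first term on the right is nonpositive by Condition Z, so (3.3) gives $\ell\le0$. $\square$

The next theorem is the main estimate. Its proof averages (3.1) over many truncation levels, so that the term of unknown sign becomes a derivative. The device is akin to the logarithmic estimates used for noncoercive elliptic equations, for example by Droniou [2002].

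**Theorem 3.3**

*Let $M$ satisfy Condition F and let $\tilde a$ satisfy Condition K. Let $(v_n)$ be bounded in $X$, let $r_n\to0$ in $X^*$, and let $\mu_n\in P^*$ satisfy $\langle v_n^+,\mu_n\rangle\to0$.*

*(i) If $\tilde Mv_n\le r_n+\mu_n$, then $\langle v_n^+,p_n\rangle\to0$ for every bounded sequence $(p_n)$ in $P^*$.*

*(ii) If $\tilde Mv_n=r_n+\mu_n$, then $\|v_n\|\to0$.*

**Proof:** (i) By Lemma 2.3 there is a bounded sequence $\phi_n\in P$ with $M\phi_n\ge p_n$. Fix $n$ and put
$$f_s=(v_n-s\phi_n)^+,\qquad B(t)=\frac1t\int_0^ta(f_s,\phi_n)\,ds .$$
By (2.1), a single constant $C$ bounds $\|f_0-f_t\|$, $|a(f_t,\phi_n)|$ and $\langle\phi_n,p_n\rangle$ for all $n$ and all $t\in[0,1]$. In particular $|B|\le C$ on $(0,1]$, where $B$ is continuously differentiable. Condition K for $\tilde a$ reads
$$\int_0^t\langle f_s,M\phi_n\rangle\,ds-t^2B'(t)\le\langle f_0-f_t,\tilde Mv_n\rangle .$$
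Since $0\le f_0-f_t\le v_n^+$, the right side is at most
$$\eta_n=C\|r_n\|+\langle v_n^+,\mu_n\rangle ,$$
and $\eta_n\to0$. Since $f_s\ge0$ and $f_s\ge v_n^+-s\phi_n$, we also have
$$\langle f_s,M\phi_n\rangle\ge\langle f_s,p_n\rangle\ge\langle v_n^+,p_n\rangle-Cs .$$
Consequently
$$\frac{\langle v_n^+,p_n\rangle}{t}\le C+B'(t)+\frac{\eta_n}{t^2}\qquad(0<t\le1).$$
Integration over $[\delta,1]$, for $0<\delta<1$, gives
$$\langle v_n^+,p_n\rangle\log(1/\delta)\le3C+\eta_n/\delta .$$
Let $n\to\infty$ and then $\delta\to0$.

(ii) Choose $\ell_n\in X^*$ with $\|\ell_n\|\le1$ and $\langle v_n,\ell_n\rangle=\|v_n\|$. Choose a bounded sequence $x_n\in\mathcal F(\ell_n)$, and put $p_n=Mx_n+\ell_n\in P^*$. Then
$$\|v_n\|=\langle v_n,p_n\rangle-\langle x_n,r_n+\mu_n\rangle\le\langle v_n^+,p_n\rangle-\langle x_n,r_n\rangle ,$$
which tends to zero by (i). $\square$

**Corollary 3.4**

*Let $M$ satisfy Condition F and let $\tilde a$ satisfy Condition K.*

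*(i) If $\mu\in P^*$, $\tilde Mv\le\mu$ and $\langle v^+,\mu\rangle=0$, then $v\le0$.*

*(ii) $\|\tilde Mv\|\ge c\|v\|$ for all $v$. Hence $M$ is onto.*

*(iii) If $\tilde Mv\ge0$, then $v\ge0$ and $a(v,v)\ge c\|v\|^2$.*

**Proof:** For (i), apply Theorem 3.3(i) to constant sequences; it shows that $P^*$ annihilates $v^+$. If the inequality in (ii) failed, there would be unit vectors $v_n$ with $\tilde Mv_n\to0$, contrary to Theorem 3.3(ii).

If $\tilde Mv\ge0$, then (i), applied to $-v$ with $\mu=0$, gives $v\ge0$. Thus $a(v,v)=\langle v^+,\tilde Mv\rangle\ge0$. By Theorem 3.3(ii) with $r_n=0$, this quantity cannot tend to zero along a sequence of such unit vectors. $\square$

## 4. The dual linear program and the least element

Condition F is a constraint qualification, and it has the following standard consequence.

**Lemma 4.1**

*Under Condition F, for all $q\in X^*$ and $p\in P^*$ the program LD has a solution $y$, and*
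$$-\langle y,q\rangle=\inf\{\langle x,p\rangle:x\in\mathcal F(q)\}.$$

**Proof:** Denote the infimum by $V(q)$. The function $V$ is sublinear on $X^*$, and $0\le V(r)\le C\|r\|$ by Lemma 2.3. By the Hahn–Banach theorem there is $y\in X$ with $-\langle y,r\rangle\le V(r)$ for all $r$, and with equality at $r=q$. Since $V=0$ on $P^*$, we have $y\in P$. Since $V(-Mu)\le\langle u,p\rangle$ for $u\in P$, we have $\tilde My\le p$.

Finally, if $y'$ is feasible for LD and $x\in\mathcal F(q)$, then $-\langle y',q\rangle\le a(x,y')\le\langle x,p\rangle$. So $y$ is optimal. $\square$

As in Mangasarian [1976], complementarity will be deduced from a dual solution. We take as cost the residual of the least element.

**Theorem 4.2**

*Let $M$ satisfy Conditions S, Z and F. Let $x_0\in\mathcal F(q)$, and suppose that $\{x\in\mathcal F(q):x\le x_0\}$ is bounded in norm. Then LE has a solution, and it solves LC.*

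**Proof:** For $u\in\mathcal F(q)$ the sets $\{x\in\mathcal F(q):x\le x_0\wedge u\}$ are weakly compact. By Condition S they have the finite intersection property. A point $x$ common to all of them solves LE.

Put $\mu=Mx+q$ and apply Lemma 4.1 with $p=\mu$. There is $y\in P$ with $\tilde My\le\mu$ and
$$0=\langle x,\mu\rangle+\langle y,q\rangle=\langle x,\mu-\tilde My\rangle+\langle y,\mu\rangle .$$
Both terms on the right are nonnegative, so $\langle y,\mu\rangle=0$. By Theorem 3.1 and Corollary 3.4(i), $y=0$. Hence $\langle x,\mu\rangle=0$. $\square$

## 5. The operators with the equivalence property

**Theorem 5.1**

*Let $X$ be a vector lattice Hilbert space with closed positive cone which satisfies (2.1). For a continuous linear map $M:X\to X^*$ the following are equivalent.*

*(i) $M$ has the equivalence property.*

*(ii) $M$ satisfies Conditions S, Z and F and is one-to-one.*

*(iii) $M$ satisfies Conditions S and Z and is onto, and there is $c>0$ such that*
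$$a(u,u)\ge c\|u\|^2\quad\text{whenever }Mu\ge0.\tag{5.1}$$

*When these hold, $\tilde M$ also has the equivalence property, and $M$ is an isomorphism with $M^{-1}P^*\subset P$. The solution $x$ of LC satisfies $\|x\|\le C\|q\|$. For every $p\in P^*$, LD has a solution and there is no duality gap.*

**Proof:** *(i) implies (ii).* Condition F is clear. Let $Mu\ge r$, $Mv\ge r$ and $w=u\wedge v$. Both $u-w$ and $v-w$ lie in $\mathcal F(Mw-r)$, and their infimum is $0$. The least element of this set is therefore $0$, which means that $Mw\ge r$. This is Condition S.

Next we note that
$$h\in P,\quad\nu\in P^*,\quad Mh\le\nu,\quad\langle h,\nu\rangle=0\quad\Longrightarrow\quad h=0,\tag{5.2}$$
because both $h$ and $0$ solve LC for $q=\nu-Mh$. If $Mu=0$, then $Mu^\pm\le0$ by (2.2), and (5.2) gives $u=0$. So $M$ is one-to-one.

To prove Condition Z, suppose first that $f\wedge v=0$ and that $Mf\le p$ for some $p\in P^*$. We use the familiar construction of the part of $p$ carried by $f$ (see Aliprantis and Burkinshaw [1985]):
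$$\langle\psi,p_1\rangle=\lim_{k\to\infty}\langle\psi\wedge kf,p\rangle\qquad(\psi\in P).$$
This expression is positively homogeneous. It is additive because
$$(\psi+\psi')\wedge kf\le\psi\wedge kf+\psi'\wedge kf\le(\psi+\psi')\wedge2kf .$$
It therefore extends to a linear functional with $0\le p_1\le p$, which is continuous by (2.1). Clearly $\langle v,p_1\rangle=0$ and $\langle f,p-p_1\rangle=0$.

Let $h$ be the common solution of LE and LC for $q=p_1-Mf$. Since $f\in\mathcal F(q)$, we have $0\le h\le f$. The functional
$$\nu=(Mh+q)+(p-p_1)=Mh+(p-Mf)$$
satisfies $\nu\ge0$, $\langle h,\nu\rangle=0$ and $Mh\le\nu$. By (5.2), $h=0$. Thus $q\ge0$, and $a(f,v)\le\langle v,p_1\rangle=0$.

Now let $u\wedge v=0$. By Lemma 2.4 there are regular $u_n\le u$ with $u_n\to u$. We have $u_n^+\wedge v=0$, and by (2.2) the case just treated applies to $f=u_n^+$. So $a(u_n^+,v)\le0$, and Lemma 2.2 gives $a(u,v)\le0$.

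*(ii) implies (iii).* By Theorem 3.1 and Corollary 3.4(ii), $M$ is onto. So $M$ and $\tilde M$ are isomorphisms. If $Mu\ge0$, define $v$ by $\tilde Mv=Mu$. Then
$$a(u,u)=\langle u,\tilde Mv\rangle=\langle v,Mu\rangle=a(v,v)\ge c\|v\|^2$$
by Corollary 3.4(iii). Since $\|u\|\le C\|v\|$, this proves (5.1).

*(iii) implies (i).* By (5.1), $M$ is one-to-one, hence an isomorphism, and
$$\langle\tilde M^{-1}\nu,\nu\rangle=\langle M^{-1}\nu,\nu\rangle\ge c\|\nu\|^2\qquad(\nu\in P^*).\tag{5.3}$$
Let $y\in P$ and $\nu=r-\tilde My\ge0$. Then
$$c\|\nu\|^2\le\langle\tilde M^{-1}r-y,\nu\rangle\le\langle\tilde M^{-1}r,\nu\rangle .$$
So $\|\nu\|\le C\|r\|$, and hence $\|y\|\le C\|r\|$. By Lemma 2.3, $M$ satisfies Condition F. Since (5.3) is symmetric in $M$ and $\tilde M$, so does $\tilde M$. By Theorem 3.1 both $a$ and $\tilde a$ satisfy Condition K. Corollary 3.4 therefore also holds with $M$ and $\tilde M$ interchanged.

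Given $q$, choose $x_0\in\mathcal F(q)$ with $\|x_0\|\le C\|q\|$. If $x\in\mathcal F(q)$ and $x\le x_0$, then $u=x+M^{-1}q$ satisfies $Mu\ge0$, so that
$$c\|u\|^2\le a(u,u)\le a(u,x_0+M^{-1}q).$$
Hence $\|x\|\le C\|q\|$. By Theorem 4.2, LE has a solution $x$, which solves LC and obeys this bound.

Let $x'$ be any solution of LC, and put $\mu=Mx'+q$ and $h=x'-x$. Then $0\le h\le x'$, so $\langle h,\mu\rangle=0$. Also $Mh\le\mu$. The transposed form of Corollary 3.4(i) gives $h=0$. This proves (i).

*The remaining assertions.* We have seen that $\tilde M$ is one-to-one and satisfies Conditions Z, F and K. It satisfies Condition S by Lemma 3.2, so it satisfies (ii). The positivity of $M^{-1}$ follows from the transposed form of Corollary 3.4(iii). The assertion about LD is Lemma 4.1. $\square$

On every space to which Theorem 2.1 applies, injectivity follows from the other conditions in (ii).

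**Theorem 5.2**

*Let $X$ be a vector lattice Hilbert space with closed positive cone, and let $M:X\to X^*$ be continuous and linear. Suppose either that $X$ carries a coercive Z-form, or that (2.1) holds and $a$ is symmetric. Then $M$ has the equivalence property if and only if it satisfies Conditions S, Z and F.*

**Proof:** By Theorem 5.1 it suffices to show that Conditions S, Z and F make $M$ one-to-one. By Theorem 3.1 and Corollary 3.4(ii), $\|\tilde Mv\|\ge c_0\|v\|$ for some $c_0>0$. This settles the symmetric case.

Let $j$ be a coercive Z-form, with operator $J$. By Theorems 2.1, 5.1 and 3.1, $j$ satisfies Condition K. For $\varepsilon>0$ put $N=M+\varepsilon J$. Then $N$ satisfies Conditions Z and K, and hence Condition S by Lemma 3.2. If $y\in P$ and $\tilde Ny\le r$, Lemma 2.3 applied to $M$ gives
$$\|y\|\le C\|r\|+C\varepsilon\|J\|\,\|y\| .$$
Fix $\varepsilon$ so small that $C\varepsilon\|J\|<1$ and $\varepsilon\|J\|<c_0/2$. Then $N$ satisfies Condition F by Lemma 2.3. By Theorem 3.1 and Lemma 3.2, $\tilde N$ satisfies Condition S.

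We first show that LE for $N$ is solvable for every $q$. Let $x\le x_0$ be two points feasible for $N$ and $q$. Inequality (3.1) for $a$, with $v=x$, $\phi=x_0$ and $t=1$, gives
$$a(x,x)\ge-C\|x_0\|\,(\|x\|+\|x_0\|).$$
Since $\langle x_0-x,Nx+q\rangle\ge0$,
$$\varepsilon j(x,x)\le\langle x_0,Nx\rangle+\langle x_0-x,q\rangle-a(x,x)\le C(1+\|x\|),$$
where $C$ does not depend on $x$. These $x$ thus form a bounded set, and Theorem 4.2 applies.

Next we show that the range of $\tilde N$ contains $P^*$. Let $p\in P^*$. The set $\{y\in P:\tilde Ny\le p\}$ is nonempty, closed and convex. It is bounded by Lemma 2.3 and closed under $\vee$ by Condition S. By weak compactness, as in Theorem 4.2, it has a greatest element $\bar y$. Put $\nu=p-\tilde N\bar y\ge0$. If $y\in P$ and $\tilde Ny\le\nu$, then $\bar y+y$ lies in the same set, so $y=0$.

Let $x$ solve LE for $N$ with $q=-\nu$, so that $Nx\ge\nu$. Apply Lemma 4.1 to $N$ with cost $\nu$. The only dual feasible point is $0$, so $\langle x,\nu\rangle=0$. For $\phi\in P$ and $t>0$ it follows that
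$$\langle\phi,\nu\rangle=\langle(\phi-x/t)^+,\nu\rangle\le\langle(\phi-x/t)^+,Nx\rangle .$$
By (3.3) for $N$, $\nu\le0$. Thus $\nu=0$ and $p=\tilde N\bar y$.

The range of $\tilde N$ is therefore dense, by Lemma 2.4. Also $\|\tilde Nv\|\ge(c_0/2)\|v\|$. So $\tilde N$ is invertible, with $\|\tilde N^{-1}\|\le2/c_0$. Since $\varepsilon\|J\|<c_0/2$, the operator $\tilde M=\tilde N-\varepsilon\tilde J$ is invertible, and so is $M$. $\square$

We do not know whether injectivity can be omitted from Theorem 5.1(ii) when $a$ is not symmetric and $X$ carries no coercive Z-form.

**Remark.** Cryer and Dempster [1978, section 2] asked whether a coercive form satisfying Condition S must satisfy Condition Z. Under (2.1) it must. For a coercive form VI, and hence LC, has a unique solution $x$ (Stampacchia [1964]). If $w\in\mathcal F(q)$, then $z=x\wedge w\in\mathcal F(q)$, and
$$a(x-z,x-z)=\langle x-z,Mx+q\rangle-\langle x-z,Mz+q\rangle\le0 .$$
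So $x=z\le w$. Thus $M$ has the equivalence property, and Theorem 5.1 gives Condition Z. For symmetric forms on function spaces, closely related implications go back to Deny [1965] and Itô [1967].

## 6. Four examples

All the spaces in this section carry coercive Z-forms. In each of the first three examples $M$ is an isomorphism with a positive inverse, and exactly one of Conditions Z, S and F fails.

### 6.1 Example 1

On $\mathbb R^2$, the matrix that interchanges the two coordinates satisfies Conditions S and F but not Condition Z.

### 6.2 Example 2

On $H^1(0,1)$ let $a(u,v)=\int_0^1(uv-u'v')\,dt$. Condition Z holds because the form is local. Since $1$ is not a Neumann eigenvalue, $M$ is an isomorphism. Its inverse has the positive kernel
$$\cos(s\wedge t)\cos(1-s\vee t)/\sin1 .$$
Condition F holds, because $k-M^{-1}q\in\mathcal F(q)$ for every sufficiently large constant $k$.

For $h(t)=t(1-t)$ and $q=2-h\ge0$ we find $Mh+q=\delta_0+\delta_1$. So both $h$ and $0$ solve LC. By Theorem 5.2, Condition S fails.

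### 6.3 Example 3

Let $X$ be the space $H^{1/2}$ of $2\pi$-periodic functions, and let $Mu=u+u'$. Fourier series show that $M$ is an isomorphism. It is strictly monotone, since $a(u,u)=\int u^2$.

Skew-symmetry of differentiation gives $a(g^+,g^-)=\langle g^+,g'\rangle$. This vanishes for smooth $g$, and hence for all $g\in X$ by Lemma 2.2. So Condition Z holds.

We have $Mu\ge0$ if and only if $e^tu(t)$ agrees almost everywhere with a nondecreasing function on $\mathbb R$. Such $u$ are nonnegative and bounded, and they form a set closed under $\wedge$. Condition S follows on subtracting $M^{-1}r$.

Finally, $X$ contains a function $g$ that is not essentially bounded above. If $x\in\mathcal F(Mg)$, then $x+g$ would be a bounded majorant of $g$. So Condition F fails.

### 6.4 Example 4

For a coercive form, the solution of LC is a Lipschitz function of $q$. We give an operator with the equivalence property for which this fails. Its complementarity problem therefore cannot be reduced to a coercive one by bicontinuous linear changes of $x$ and $q$.

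For even $m\ge4$ let $X_m$ be the space of real functions on $\mathbb Z/m\mathbb Z$, with coordinate vectors $e_k$ and pairing $m^{-1}\sum u_kf_k$. For $-m/2<\xi\le m/2$ put $\hat u(\xi)=m^{-1}\sum u_ke^{-2\pi ik\xi/m}$. Define
$$\lambda=m\log m,\qquad w(\xi)=1+\lambda|1-e^{-2\pi i\xi/m}|,$$
$$\|u\|^2=\sum w(\xi)|\hat u(\xi)|^2,\qquad(M_mu)_k=u_k+\lambda(u_k-u_{k-1}).$$
The square of the dual norm is $\sum|\hat f|^2/w$. Uniformly in $m$, $w(\xi)$ is comparable to $1+|\xi|\log m$, so $\sum1/w\le C$.

The inner product is given by the matrix $I+\sqrt2\lambda(I-\Pi)^{1/2}$, where $\Pi$ averages over the two neighbours. By the binomial series this is a Z-matrix, so $\|u^+\|\le\|u\|$. The Hilbert sum $X$ of the $X_m$ is thus a vector lattice with closed cone, and its inner product is a coercive Z-form.

Let $M=\bigoplus M_m$. The symbol of $M_m$ has modulus between $w/2$ and $w$, so $M$ is an isomorphism. Its blocks are Z-matrices, so Conditions S and Z hold. If $\mu=M_mu\ge0$, then $|\hat\mu(\xi)|\le\hat\mu(0)=\hat u(0)$. Since the symbol has real part at least $1$,
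$$\|u\|^2\le4\|\mu\|^2\le C\,\hat u(0)^2\le C\,a(u,u).$$
Summing over $m$ gives (5.1). By Theorem 5.1, $M$ has the equivalence property.

Now let $u\in X_m$ be the indicator of $\{0,\dots,m/2-1\}$. For odd $\xi$ we have $|\hat u(\xi)|\ge1/(\pi|\xi|)$, so $\|u\|\ge c\log m$. The solution of LC is $0$ for $q=\lambda e_{m/2}$, and it is $u$ for $q'=\lambda e_{-1}-M_mu$. But $q-q'=u+\lambda(e_0-e_{-1})$ has dual norm at most $1+\sqrt{2\log m}$. So the solution map is not Lipschitz.

## 7. Elliptic operators with singular coefficients

Let $\Omega\subset\mathbb R^n$ be bounded and open, let $X=H^1_0(\Omega)$, and let
$$a(u,v)=\int_\Omega\big[A\nabla u\cdot\nabla v+(\beta\cdot\nabla u)\,v+u\,(\gamma\cdot\nabla v)+\kappa uv\big].$$
The coefficients are measurable, and $A$ is bounded and uniformly elliptic. With $W=|\beta|^2+|\gamma|^2+|\kappa|$, we assume only that
$$\int_\Omega Wu^2\le C\|u\|^2\qquad(u\in X).\tag{7.1}$$
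No sign or smallness condition is imposed. For $n\ge3$ this admits all $\beta,\gamma\in L^{n,\infty}$ and $\kappa\in L^{n/2,\infty}$, so the lower order terms need not be compact perturbations. The form is continuous, and Young's inequality gives
$$a(u,u)\ge c\|u\|^2-C\int_\Omega Wu^2 .\tag{7.2}$$

**Theorem 7.1**

*Under these assumptions the following are equivalent.*

*(i) $M$ has the equivalence property.*

*(ii) For every $q\in H^{-1}(\Omega)$ there is $x\in P$ with $Mx+q\ge0$.*

*(iii) $M:H^1_0(\Omega)\to H^{-1}(\Omega)$ is bijective, and $Mu\ge0$ implies $u\ge0$.*

**Proof:** The gradient of a function in $H^1_0$ vanishes almost everywhere on its zero set. Hence $a(u,v)=0$ whenever $u\wedge v=0$, and Condition Z holds.

For $f,\phi\in P$ and $t>0$ put $z=f\wedge t\phi$. By the locality just noted and by (7.2),
$$a\big(f,(\phi-f/t)^+\big)=a(z,\phi-z/t)\le a(z,\phi)+Ct\int_\Omega W\phi^2 .$$
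By Lemma 2.2, $z=f-(f-t\phi)^+$ tends weakly to $0$ as $t\downarrow0$. So (3.3) holds, and Condition S follows from Lemma 3.2. Theorem 5.2 now shows that (i) and (ii) are equivalent, and by Theorem 5.1 they imply (iii).

Assume (iii). By transposition $\tilde M$ is an isomorphism with a positive inverse. Let $y\in P$ and $\tilde My\le r$, and put $g=\tilde M^{-1}r$ and $v=g-y$. Then $\tilde Mv\ge0$, so $0\le v\le g$ and $a(v,v)\le a(g,v)$. By (7.2),
$$c\|v\|^2\le a(g,v)+C\int_\Omega Wg^2 .$$
With (7.1) this gives $\|v\|\le C\|g\|$, and so $\|y\|\le C\|r\|$. By Lemma 2.3, (ii) holds. $\square$
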